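\documentclass{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{A Short Proof for Streaming, Memory Limited\\ Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic block model with degrees of order $f(n)$, of which only a proportion $\gamma$ of the columns is observed. Yun, Lelarge and Proutiere gave a spectral algorithm that classifies almost all observed nodes when $\sqrt\gamma f(n)\to\infty$, and derived from it streaming algorithms with linear and sublinear memory. We give a short proof of these guarantees that uses no theorem on random matrices. The Feige--Ofek norm bound is obtained from one Chernoff estimate, without the usual case analysis of heavy pairs. The convergence and perturbation analysis of the power method is replaced by two elementary inequalities. For streaming, we show that one spectral computation followed by votes achieves the same memory and error bounds.
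\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) \cite{holland} is the standard test for methods that extract communities from a network. Yun, Lelarge and Proutiere \cite{ylp} studied it when the adjacency matrix is too large to store. Their central result, Theorem 4 of \cite{ylp}, states that a spectral algorithm given a proportion $\gamma$ of the columns classifies the corresponding nodes accurately as soon as $\sqrt\gamma f(n)\to\infty$. Their Theorems 5, 6 and 7, on unobserved nodes and on offline and online streaming, are built on it.

The main difficulty is to bound the spectral norm of a sparse random graph after its high degree nodes are removed. In \cite{ylp} this bound is quoted from Feige and Ofek \cite{fo}. Its proof follows Kahn and Szemer\'edi \cite{fks}: it treats light pairs of coordinates with a net, establishes a discrepancy property, and then sorts the heavy pairs into several classes. The same argument underlies other analyses of spectral clustering \cite{coja,lr,crv}. Le, Levina and Vershynin \cite{llv} prove a more general bound using Grothendieck--Pietsch factorization and an iterated decomposition of the graph. Lucca and Pesenti \cite{lp} recently reorganized the Kahn--Szemer\'edi argument for tensors whose density is polynomially below $1/n$. The norm bound can be avoided by using a semidefinite program and Grothendieck's inequality \cite{gv}, but this changes the estimator to one with quadratically many variables. The reduction of a bipartite model to an SBM also appears in \cite{fp}, for the purpose of beating a random guess.

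Our proof makes three simplifications.

First, we derive the norm bound from the single inequality (\ref{eq:key}), which covers light and heavy pairs at once. We have not found this formulation in the literature. It applies to any sum of independent random edges. It therefore covers the graph of indirect edges used in \cite{ylp}, whose entries are not independent.

Second, the last step of the power method certifies its own output: the distance to the community subspace is at most the noise divided by the singular value that the method reports. Cauchy--Schwarz shows that this value is large. No convergence recursion, eigenvector perturbation bound or quantitative invertibility theorem is needed.

Third, the graph induced by the first few nodes of the stream already fits in memory. We cluster it once and classify the other nodes by votes, so there are no blocks to merge.

Several ingredients are borrowed. The spectral algorithm and the two-step plan of its analysis are those of \cite{ylp}. Nets, dyadic decompositions and the use of degrees to control unbalanced pairs come from \cite{fks} (see also \cite{bl}), and grouping coordinates by rank is familiar from \cite{alpt}. The Gaussian view of a random starting subspace is standard \cite{hmt}, and so is the passage from a small $K$-means cost to a small error \cite{lr}. Clustering a sample and then voting is the sketch-and-solve method of \cite{mx,ab}. Our offline algorithm uses saturating counters, in the spirit of \cite{hc}, with a standard drift bound \cite{hajek}.

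We prove Theorems 4 and 5 of \cite{ylp} for the original algorithms, up to a correction that dense graphs make necessary (Remark \ref{rem}). We prove the guarantees of its Theorems 6 and 7, with the same inputs and hypotheses, for the single-seed algorithms of Section 4 rather than for the original block procedures. The lower bounds of \cite{ylp} are not revisited.

\section{Models and Problem Formulation}

A set $V$ of $n$ nodes is split into $K\ge2$ hidden communities with $|V_k|=(\alpha_k+o(1))n$, where $K$ and $0<\alpha_1\le\dots\le\alpha_K$ are fixed. Distinct nodes are joined independently, with probability $p=af(n)/n$ inside a community and $q=bf(n)/n$ across communities. Here $a>b\ge0$ are constants and $f=f(n)\to\infty$. Let $A$ be the adjacency matrix and $k(v)$ the community of $v$. Errors are counted up to a permutation of the labels. An algorithm is \emph{asymptotically accurate} if its expected proportion of errors tends to $0$.

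We write w.h.p.\ for ``with probability $1-o(1)$'', $\lambda_K$ for the $K$-th largest singular value, $\|\cdot\|$ for the Euclidean and spectral norms, and $Z_\Gamma$ for the principal submatrix of $Z$ on $\Gamma$. The positive constants $c,C$ may depend on $a,b$ and the $\alpha_k$.

{\bf Problem 1. Partial information.} We see the columns of $m=\gamma n\to\infty$ nodes chosen uniformly at random. These nodes are \emph{green} and the others are \emph{red}. The algorithm knows only $K$.

{\bf Problem 2. Streaming under memory constraints.} Each column is presented once, in uniformly random order. The algorithm knows $V$, $K$ and $p$. An \emph{offline} algorithm returns the whole partition at the end, whereas an \emph{online} algorithm may output labels along the way and forget them. A node name, or a real number used by the spectral routine, is counted as $O(\log n)$ bits, as is implicit in \cite{ylp}. It suffices to prove memory bounds w.h.p., since the algorithm may stop if it exceeds its budget.

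\section{Clustering with Partial Information}

{\bf Green nodes.} Let $A^{(g)}$ be the adjacency matrix of the green nodes. Each red node with exactly two green neighbors creates an \emph{indirect edge} between them. Let $A'$ be the adjacency matrix of the resulting multigraph.

\medskip\noindent{\bf Algorithm 1} (\cite{ylp}).
\begin{enumerate}
\item For each $W\in\{A^{(g)},A'\}$, let $\hat p$ be the average entry of $W$. Apply Trimming and the Power Method (Appendix A) to get a set $\Gamma$, an orthonormal $|\Gamma|\times K$ matrix $Q$ and a number $\sigma$.
\item Give $W$ the \emph{score} $s=\sigma/\max\{\sqrt{m\hat p},\hat p\}$ if $m\hat p\ge50$, and $s=0$ otherwise.
\item For the matrix with the larger score, apply Detection (Appendix A) to $Q$, and label the nodes outside $\Gamma$ at random.
\end{enumerate}

\begin{theorem}\label{th:green}
If $\sqrt\gamma f\to\infty$, then Algorithm 1 is asymptotically accurate on the green nodes.
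\end{theorem}

\begin{remark}\label{rem}
We take $A'$ to have zero diagonal, in line with its description in \cite{ylp} as a graph of indirect edges. The score printed there is $\sigma/\sqrt{m\hat p}$. It equals ours whenever $\hat p\le m$. This holds w.h.p.\ if $f=O(\sqrt n)$, which includes every use of Algorithm 1 in the streaming part of \cite{ylp}. In denser graphs the printed score can select a matrix that does not determine the communities (Appendix \ref{sec:example}). The corrected score works for all $f$ and $\gamma$.
\end{remark}

{\bf Red nodes.} Let $U$ be a set of nodes labelled into classes $U_1,\dots,U_K$. The \emph{vote} of $U$ on a node $v$ is a label $k$ maximizing $|U_k|^{-1}\sum_{w\in U_k}A_{vw}$. Algorithm 2 of \cite{ylp} gives each red node the vote of the green nodes.

\begin{theorem}\label{th:red}
If $\gamma f\to\infty$, then Algorithms 1 and 2 together are asymptotically accurate on $V$.
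\end{theorem}

\section{Clustering in the Streaming Model under Memory Constraints}

The memory budget is set by a parameter $h=h(n)$, and at most $T\le n$ columns are read. Put $\bar f=\min\{f,n^{1/3}\}$.

{\bf The seed.} Both algorithms start by setting
\[
m=\Big\lceil p^{-1}\min\{nhp/\log n,\;Tp\}^{1/3}\Big\rceil .
\]
The \emph{seed} $S$ consists of the first $m$ nodes to arrive. For each of them, we store only its name and its edges to earlier nodes. We then label $S$ by running Algorithm 1 on this induced graph, with all its nodes green.

{\bf The offline algorithm.} The later columns are grouped into rounds, and each round votes on every node. Plain tallies of these votes would take an unbounded number of bits per node. We therefore clip the tallies and store their distance to the clipping level.

\medskip\noindent{\bf Algorithm 3} (offline).
\begin{enumerate}
\item If $p>n^{-2/3}$, keep each nonzero entry of each column independently with probability $n^{-2/3}/p$. From now on $p$ and $q$ denote the reduced probabilities.
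\item Label the seed $S$. Label the set $S'$ of the next $m$ nodes by the vote of $S$.
\item Let $\hat p$ be the average entry of $A_S$. Set $g=(1-\hat p/p)\min_k|S_k|/m$ and $L=\lceil 200K/(g^2p)\rceil$. Read $R=\lfloor(T-2m)/L\rfloor$ rounds of $L$ columns. Each node of a round receives on arrival a \emph{first label}, the vote of $S$, and a \emph{second label}, the vote of $S'$.
\item Keep counters $N_{v,k}$, initially $0$. At the end of round $r$, the nodes of that round vote on each $v\in V$, using their first labels if $v\notin S$ and their second labels if $v\in S$. Add $2$ to $N_{v,k}$ if the vote is $k$, subtract $2$ otherwise, and clip the result to $[-r,r]$. Store its sign, and store $r-|N_{v,k}|$ in unary.
\item Give each $v$ a label $k$ maximizing $N_{v,k}$.
\end{enumerate}

The two labels ensure that the edges used to vote on $v$ played no part in labelling the voters.

\begin{theorem}\label{th:off}
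Let $h=\omega(\log n/\bar f)$ and $T=\omega(n/\bar f)$. Then w.h.p.\ Algorithm 3 uses $O(nh+n)$ bits and misclassifies at most a proportion $\exp(-cT\bar f/n)$ of the nodes.
\end{theorem}

{\bf The online algorithm.} Algorithm 4 takes $T=n$ and does not subsample. It outputs the labels of the seed, and then outputs the vote of $S$ on each later node when its column arrives.

\begin{theorem}\label{th:on}
Let $h=\omega(\log n/f)$. Then Algorithm 4 is asymptotically accurate and w.h.p.\ uses $O(nh)$ bits.
\end{theorem}

Theorem \ref{th:on} has $f$ where \cite{ylp} has $\bar f$, so it is slightly stronger. For $f=n^\alpha$, a memory of $n^\beta$ bits suffices for every $\beta>1-\alpha$, without the further condition $\beta>2/3$.

\section{Conclusion}

The accuracy of spectral clustering from a subset of the columns follows from one uniform Chernoff estimate and elementary linear algebra. The streaming guarantees need this result only for one small induced graph. We do not address whether the resulting memory requirements are optimal.

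\appendix
\section{Algorithms}

These are the three subroutines of \cite{ylp}. Each runs in polynomial time and needs $O(m)$ words besides the list of edges.

\medskip\noindent{\bf Trimming.} Let $\hat d=m\hat p$ be the average degree of $W$, and let $\ell=\max\{1,\lfloor me^{-\hat d}\rfloor\}$. Let $\Delta$ be the $\ell$-th largest degree, and $\Gamma$ the set of nodes of degree at most $\Delta$. Put $N=|\Gamma|$ and $Z=W_\Gamma$.

\medskip\noindent{\bf Power Method.} Draw a uniformly random orthonormal $N\times K$ matrix $Q_0$. For $i=1,\dots,t=\lceil\log N\rceil$, compute a QR factorization $ZQ_{i-1}=Q_iR_i$. Return $Q=Q_t$ and $\sigma=\lambda_K(R_t)$.

\medskip\noindent{\bf Detection.} Let $q_v$ be the rows of $\sqrt NQ$. For each integer $1\le i\le\log N$, run the following trial.
\begin{enumerate}
\item Repeat $K$ times: among the balls of radius $\sqrt{i/\log N}$ centered at the points $q_v$, choose one containing the most uncovered nodes. These nodes form a \emph{core} and become covered. Their mean is the \emph{center} of the core (say $0$ if it is empty).
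\item Assign each node of a core to the center of that core, and every other node to the nearest center. The \emph{cost} is the sum of the squared distances from the $q_v$ to their centers.
\end{enumerate}
Return the partition given by the cheapest trial.

\section{Proofs}

\subsection{Proof of Theorem \ref{th:green}}

{\bf Preliminaries.} An \emph{edge sum} is a matrix $W=\sum_jX_j$, where the $X_j$ are independent and each $X_j$ is either zero or the adjacency matrix of one random edge. Both $A^{(g)}$ and $A'$ are edge sums, with one term for each green pair and for each red node respectively. We use three lemmas, proved in the next subsections.

\begin{lemma}\label{lem:norm}
Let $W$ be an edge sum on $m$ nodes with $\E W_{uv}\le d/m$ for all $u,v$. With probability at least $1-1/m$, for every $\Delta$ and every set $\Gamma$ of nodes of degree at most $\Delta$,
\[
\|(W-\E W)_\Gamma\|\le C\big(\sqrt d+\Delta/\sqrt d\big).
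\]
\end{lemma}

\begin{lemma}\label{lem:power}
Run the Power Method on a symmetric $N\times N$ matrix $Z$.

(i) If $\Pi$ is an orthogonal projector and $\Pi M=M$, then $\sigma\|(I-\Pi)Q\|\le\|Z-M\|$.

(ii) With probability tending to $1$ as $N\to\infty$, uniformly in $Z$, we have $\sigma\ge\lambda_K(Z)/e$.
\end{lemma}

\begin{lemma}\label{lem:detect}
Let $N\to\infty$ nodes be split into $K$ communities of size $\Omega(N)$, and let $\Pi$ be the orthogonal projector onto the vectors that are constant on each community. If $Q$ is orthonormal and $\|(I-\Pi)Q\|\to0$, then Detection misclassifies $o(N)$ nodes.
\end{lemma}

We condition on the green set, which w.h.p.\ contains $m_k=(\alpha_k+o(1))m$ nodes of $V_k$. For either matrix $W$, symmetry gives a $K\times K$ matrix $H$ such that $\E W_{uv}=H_{k(u)k(v)}$ for $u\ne v$. Put $d=m\max_{k,l}H_{kl}$. By passing to subsequences, we may assume for each of the two matrices that $d$ is bounded or tends to infinity.

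\medskip\noindent{\bf Step 1. A large score implies accuracy.} We show for either matrix, for any $\omega_n\to\infty$ and any $\varepsilon>0$, that
\begin{equation}\label{eq:cert}
\P[\,s\ge\omega_n\text{ and the labels obtained from $W$ contain more than $\varepsilon m$ errors}\,]\to0 .
\end{equation}
Note that $\ell\ge me^{-\hat d}/2$. Thus $s\le\sigma\le\Delta\le m\hat d/\ell\le2\hat de^{\hat d}$. If $d$ is bounded, this is bounded in probability because $\E\hat d\le d$, and (\ref{eq:cert}) follows.

Now let $d\to\infty$. The number of edges is a sum of independent Bernoulli variables, and so is each degree. Hence $cd\le\hat d\le2d$ w.h.p., and a given degree exceeds $5d$ with probability at most $e^{(e-1)d-5d}\le e^{-3d}$. By Markov's inequality, w.h.p.\ fewer than $me^{-2d}/2\le\ell$ degrees exceed $5d$. So $\Delta\le5d$, while $N>m-\ell=m-o(m)$.

Let $M=(H_{k(u)k(v)})_{u,v\in\Gamma}$ and $\nu=\max\{\sqrt d,d/m\}$. The matrices $M$ and $(\E W)_\Gamma$ differ only on the diagonal, by at most $d/m$. Lemma \ref{lem:norm} therefore gives $\|Z-M\|\le C\nu$. Each community has at least $cm$ nodes in $\Gamma$, so $\lambda_K(M)\ge cm\lambda_K(H)$. The denominator of the score is $\Theta(\nu)$. Apply Lemma \ref{lem:power}, with $\Pi$ as in Lemma \ref{lem:detect}, and use $\lambda_K(Z)\ge\lambda_K(M)-\|Z-M\|$. We get, w.h.p.,
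\begin{equation}\label{eq:score}
s\,\|(I-\Pi)Q\|\le C\qquad\text{and}\qquad s\ge\frac{cm\lambda_K(H)}{\nu}-C .
\end{equation}
The first inequality and Lemma \ref{lem:detect} prove (\ref{eq:cert}).

\medskip\noindent{\bf Step 2. One of the scores is large.} We show that one of the two matrices has $d\to\infty$ and $m\lambda_K(H)\ge cd$.

{\bf Case 1: $mp\to\infty$.} For $A^{(g)}$ we have $d=mp$ and $\lambda_K(H)=p-q$, as required.

{\bf Case 2: $mp=O(1)$.} Then $p\to0$ and $\gamma\to0$. Let $F$ be the $K\times K$ matrix with $p/(1-p)$ on the diagonal and $q/(1-q)$ elsewhere. All its eigenvalues are $\Theta(p)$. Let $\eta_l$ be the probability that a red node of $V_l$ has no green neighbor. Its set of green neighbors is exactly $\{u,v\}$ with probability $\eta_lF_{k(u)l}F_{lk(v)}$. Hence, for $A'$,
\begin{equation}\label{eq:H}
H=F\,\mathrm{diag}\big((|V_l|-m_l)\eta_l\big)\,F .
\end{equation}
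Since $\eta_l\ge(1-p)^m\ge c$, all eigenvalues of $H$ are $\Theta(np^2)$, and so is its largest entry. Thus $m\lambda_K(H)$ and $d$ are both of order $mnp^2=a^2\gamma f^2\to\infty$.

In both cases $d/\nu=\min\{\sqrt d,m\}\to\infty$. By (\ref{eq:score}), the larger score w.h.p.\ exceeds some $\omega_n\to\infty$. Applying (\ref{eq:cert}) to both matrices proves the theorem. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:norm}}

Let $E=W-\E W$. For a set $S$ of $k\ge1$ nodes, define
\[
B_S=\big\{z\in[-1,1]^S:\ \|z\|^2\le\sqrt{km}/d\big\},
\]
where vectors are extended by zero outside $S$.

\medskip\noindent{\bf Step 1. One Chernoff estimate.} We claim that with probability at least $1-1/m$,
\begin{equation}\label{eq:key}
|y^TEz|\le56|S|\qquad\text{for all $S$, all $y\in[-1,1]^S$ and all $z\in B_S$.}
\end{equation}
Fix $S,y,z$ and put $\xi_j=y^TX_jz$. Then $|\xi_j|\le2$ and
\[
\sum_j\E\xi_j^2=\sum_{u<v}\E W_{uv}\,(y_uz_v+y_vz_u)^2\le\frac{2d}m\|y\|^2\|z\|^2\le2k\sqrt{k/m}.
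\]
For $\theta>0$ and $|\xi|\le2$, the exponential series gives $e^{\theta\xi}\le1+\theta\xi+e^{2\theta}\xi^2/4$. With $\theta=\frac14\log(em/k)$ we obtain
\[
\E\exp(\theta y^TEz)\le\exp\Big(\tfrac14e^{2\theta}\sum_j\E\xi_j^2\Big)\le e^k,
\qquad\text{so}\qquad
\P[y^TEz>28k]\le e^k(em/k)^{-7k}.
\]
The set $B_S$ is the unit ball of a norm on $\mathbb R^S$. By comparing volumes, it has a $\frac12$-net of at most $5^k$ points in that norm. The maximum of a linear form on $B_S$ is at most twice its maximum on the net. It also suffices to consider $y\in\{-1,1\}^S$, and there are at most $(em/k)^k$ sets of size $k$. As $10e<e^4$, the probability that (\ref{eq:key}) fails is at most
\[
\sum_{k=1}^m(10e)^k(em/k)^{-6k}\le\sum_{k=1}^m(em/k)^{-2k}\le\sum_{k\ge1}\frac{e^{-k}}{em}\le\frac1m .
\]
Here we used that $(em/k)^k$ is at least $e^k$ and at least $em$.

\medskip\noindent{\bf Step 2. Summing over scales.} Assume (\ref{eq:key}), and let $x$ be a unit vector supported on $\Gamma$. Number the nodes so that $|x_1|\ge\dots\ge|x_m|$. For $0\le j\le\log_2m$, put
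\[
S_j=\{u:u<2^{j+1}\},\qquad I_j=S_j\setminus S_{j-1},\qquad \tau_j=\big(x_{2^j}^2+(2^jm)^{-1/2}\big)^{1/2},
\]
with $S_{-1}=\emptyset$. Then $|x_u|\le\tau_j$ on $I_j$. By monotonicity $\sum_j2^jx_{2^j}^2\le2$, and the geometric sum $\sum_j\sqrt{2^j/m}$ is at most $4$. Hence
\begin{equation}\label{eq:scales}
\sum_j|S_j|\tau_j^2\le12 .
\end{equation}
Write $x_S$ for the restriction of $x$ to $S$, and let $w_j=(x_{S_j}+x_{S_{j-1}})/2$. Each coordinate of $w_j$ is at most that of $x$ in absolute value. Telescoping the quantities $x_{S_j}^TEx_{S_j}$ gives
\[
x^TEx=2\sum_jx_{I_j}^TEw_j .
\]
Split $w_j=w_j'+w_j''$, where $w_j'$ keeps the coordinates $v$ with $|x_v|\le\sqrt d\,\tau_j$.

The vector $w_j'/(\sqrt d\,\tau_j)$ lies in $B_{S_j}$, because its squared norm is at most $1/(d\tau_j^2)\le\sqrt{2^jm}/d$ and $2^j\le|S_j|$. By (\ref{eq:key}) with $y=x_{I_j}/\tau_j$, and by (\ref{eq:scales}),
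\[
\sum_j|x_{I_j}^TEw_j'|\le56\sqrt d\sum_j|S_j|\tau_j^2\le672\sqrt d .
\]
Every pair $(u,v)$ contributing to $x_{I_j}^TEw_j''$ has $|x_u|\le|x_v|/\sqrt d$, and $u$ determines $j$. Therefore
\[
\sum_j|x_{I_j}^TEw_j''|\le\frac1{\sqrt d}\sum_{v\in\Gamma}x_v^2\sum_u|E_{uv}|\le\frac{\Delta+d}{\sqrt d}.
\]
Since $E$ is symmetric, these two bounds prove the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:power}}

(i) We have $(I-\Pi)QR_t=(I-\Pi)(Z-M)Q_{t-1}$. The left side has norm at least $\sigma\|(I-\Pi)Q\|$, and the right side has norm at most $\|Z-M\|$.

(ii) Assume $\lambda_K(Z)>0$. Let the columns of $U$ be orthonormal eigenvectors for the $K$ eigenvalues of $Z$ that are largest in absolute value. We may realize the span of $Q_0$ as that of a standard Gaussian $N\times K$ matrix $G$. The matrix $U^TG$ is standard Gaussian of fixed size $K\times K$, so its least singular value is positive and has a law independent of $N$ and $Z$. Also $\E\|G\|_F^2=KN$. Hence w.h.p.\ every unit vector $x$ in the span of $Q_0$ satisfies $\|U^Tx\|\ge1/N$, and so $\|Z^tx\|\ge\lambda_K(Z)^t/N$.

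By Cauchy--Schwarz, $\|Z^ix\|^2\le\|Z^{i-1}x\|\,\|Z^{i+1}x\|$. The ratios of consecutive norms thus increase, and the last one is at least their geometric mean:
\[
\frac{\|Z^tx\|}{\|Z^{t-1}x\|}\ge\|Z^tx\|^{1/t}\ge\lambda_K(Z)N^{-1/t}\ge\lambda_K(Z)/e .
\]
The span of $Q_{t-1}$ is the image under $Z^{t-1}$ of the span of $Q_0$. So $\sigma=\lambda_K(ZQ_{t-1})$ is the minimum over $x$ of the left side. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:detect}}

Let $N_k$ be the size of community $k$, and $\mu_k$ the common row of $\sqrt N\,\Pi Q$ on it. Since $Q^T\Pi Q=I-o(1)$, the $K\times K$ matrix with rows $\sqrt{N_k/N}\mu_k$ is within $o(1)$ of an orthogonal matrix. Hence, for $k\ne l$,
\[
\|\mu_k-\mu_l\|^2=N/N_k+N/N_l+o(1)\ge4-o(1).
\]
Moreover $\sum_v\|q_v-\mu_{k(v)}\|^2=N\|(I-\Pi)Q\|_F^2=o(N)$. So all but $o(N)$ nodes lie within a common distance $o(1)$ of their $\mu_{k(v)}$. Call these nodes \emph{good}.

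Consider the trial $i=\lfloor\frac14\log N\rfloor$, whose radius tends to $1/2$ from below. A ball contains good nodes of at most one community, and a ball centered at a good node contains all good nodes of its community. We claim that the cores agree with distinct communities up to $o(N)$ nodes. Suppose this holds for the cores chosen so far. By the greedy rule, the next core is at least as large as the largest unused community, up to $o(N)$. It also lies in a single community, up to $o(N)$ nodes. That community must then be unused, and the core fills it up to $o(N)$ nodes. This proves the claim.

Each core has diameter at most $1$, so the core of community $k$ has center $\mu_k+o(1)$. Sending every node to the center of its own community would therefore cost $o(N)$. The trial can pay more only for the $o(N)$ nodes lying in the core of another community, and it pays at most $1$ for each. Its cost is thus $o(N)$.

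The cheapest trial then also has cost $o(N)$. In that trial, all but $o(N)$ nodes are within $o(1)$ of both their center and their $\mu_{k(v)}$. Among these nodes, different communities use different centers. As there are $K$ communities and $K$ centers, each community uses exactly one. \hfill$\square$

\subsection{Proof of Theorem \ref{th:red}}

By Theorem \ref{th:green}, the set $J$ of misclassified green nodes has size $o(m)$ w.h.p. The degrees $D_w$ of the green nodes in the full graph satisfy $\E\sum_wD_w^2=O(mn^2p^2)$. By Cauchy--Schwarz, $\sum_{w\in J}D_w=o(mnp)$ w.h.p. So all but $o(n)$ red nodes have $o(mp)$ neighbors in $J$.

Since $mp\to\infty$, Chebyshev's inequality shows that w.h.p.\ all but $o(n)$ red nodes have edge density $p+o(p)$ to the green part of their own community and $q+o(p)$ to each of the other green parts. The vote is correct on every red node having both properties. \hfill$\square$

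\subsection{Proof of Theorems \ref{th:off} and \ref{th:on}}

{\bf Preliminaries.} Call a labelled set $U$, with $|U|\to\infty$, \emph{reliable} if $|U_k|=(\alpha_k+o(1))|U|$ and $|U_k\setminus V_k|=o(|U|)$ for all $k$. Suppose that $U$ is reliable and that its labels are independent of the edges between $v$ and $U$. The edge density from $v$ to $U_k$ has mean $p+o(p)$ if $k=k(v)$, mean $q+o(p)$ otherwise, and variance at most $p/|U_k|$. A wrong vote requires one of these densities to deviate from its mean by $(p-q)/2-o(p)$. By Chebyshev's inequality, for large $n$,
\begin{equation}\label{eq:vote}
\P[\text{the vote of $U$ on $v$ is wrong}]\le\frac{5K}{\alpha_1(1-b/a)^2\,|U|\,p}.
\end{equation}

\noindent{\bf Step 1. The seed and the online algorithm.} In Algorithm 3 we have $p=\Theta(\bar f/n)$ after subsampling, and $q/p$ is unchanged. Under the hypotheses of either theorem, the choice of $m$ gives
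\[
mp\to\infty,\qquad m=o(T),\qquad m^2p\log n=o(nh).
\]
The seed graph has $O(m^2p)$ nodes and edges w.h.p., so it is stored and processed in $o(nh)$ bits. Theorem \ref{th:green}, applied to this graph with $\gamma=1$, shows that $S$ is reliable w.h.p., after renaming the labels. By (\ref{eq:vote}), its vote on a later node is wrong with probability $O(1/(mp))=o(1)$. Computing that vote takes only $K$ further counters. This proves Theorem \ref{th:on}. It also shows that $S'$ is reliable w.h.p.

\medskip\noindent{\bf Step 2. The rounds.} In probability,
\[
g\to\alpha_1(1-b/a)\Big(1-\sum_k\alpha_k^2\Big)>0 .
\]
Hence w.h.p.\ $L=\Theta(1/p)=\Omega(n^{2/3})$ and $R=\Theta(T\bar f/n)\to\infty$, and the right side of (\ref{eq:vote}) is at most $1/32$ for $|U|=L$.

Each round is a uniform sample of the nodes outside $S\cup S'$. Given the order and the labels of $S\cup S'$, the first labels are independent and each is wrong with probability $o(1)$. The same holds for the second labels. Hoeffding's inequality, with a union bound over at most $n$ rounds, shows that w.h.p.\ all rounds are reliable under both labelings.

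Attach to each pair of nodes one independent input, made of its edge and its subsampling coins. We treat the groups $V\setminus S$ and $S$ separately. In both cases we condition on the order and on the coins of Algorithm 1.
\begin{itemize}
\item For $V\setminus S$, we also condition on all pairs meeting $S$. This fixes $L$ and the first labels.
\item For $S$, we also condition on all pairs except those between $S$ and $V\setminus(S\cup S')$. This fixes $L$ and the second labels.
\end{itemize}
In either case the pairs used to vote on the group remain unexposed. So, outside an event of probability $o(1)$ determined by the conditioning, the $R$ votes on a given node are independent, and each is wrong with probability at most $1/32$. Steps 3 and 4 use these conditional laws.

\medskip\noindent{\bf Step 3. The error.} Fix $v$ and $k$. After round $r$, let $Y_r=r-N_{v,k}$ if $v\in V_k$, and $Y_r=r+N_{v,k}$ otherwise. Then $Y_0=0$ and $Y_r\ge0$. A correct vote gives $Y_r\le\max\{Y_{r-1}-1,0\}$, and any vote gives $Y_r\le Y_{r-1}+3$. By induction,
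\begin{equation}\label{eq:drift}
\E2^{Y_r}\le1+\Big(\frac12+\frac8{32}\Big)\E2^{Y_{r-1}}\le4 .
\end{equation}
If $v$ is misclassified, then $Y_R\ge R$ for some $k$, which has probability at most $4K2^{-R}$. By Markov's inequality, w.h.p.\ at most $n2^{-R/2}$ nodes are misclassified. This is the claimed error bound.

\medskip\noindent{\bf Step 4. The memory.} During a round we keep the current column and, in unary, the number of edges from each node to each label class of the round. This takes $O(n)$ bits plus one bit for each nonzero entry of the round. The number of these entries has mean at most $nLp=O(n)$. By Chernoff's bound it is $O(n)$ in every round w.h.p.

For the counters we use Finner's form of H\"older's inequality \cite{finner}: if nonnegative variables $\zeta_v$ are functions of independent inputs, and each input enters at most two of them, then $\E\prod_v\zeta_v\le\prod_v(\E\zeta_v^2)^{1/2}$. Fix $r$, $k$ and one of the two groups, and take $\zeta_v=2^{Y_r(v)/2}$. By (\ref{eq:drift}),
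\[
\E\,2^{\sum_vY_r(v)/2}\le2^n,\qquad\text{so}\qquad\P\Big[\sum_vY_r(v)\ge4n\Big]\le2^{-n}.
\]
Now $r-|N_{v,k}|\le Y_r(v)$. A union bound over $r$, $k$ and the two groups shows that w.h.p.\ the counters occupy $O(n)$ bits at all times. Together with Step 1, this proves Theorem \ref{th:off}. \hfill$\square$

\subsection{Example for Remark \ref{rem}}\label{sec:example}

This example is not used in the proofs. Take $K=3$, $(\alpha_k)=(\frac15,\frac25,\frac25)$, $p=n^{-1/20}$, $q=p/100$ and $m=\lceil3p^{-1}\log n\rceil$, so that $\sqrt\gamma f\to\infty$. In (\ref{eq:H}) we have $\eta_1=n^{-0.624+o(1)}$ and $\eta_2,\eta_3=n^{-1.218+o(1)}$. So w.h.p.\ all indirect edges come from red nodes of $V_1$. These nodes treat $V_2$ and $V_3$ alike, and $A'$ therefore cannot separate those two communities.

For $A'$, the largest entry of $H$ is $H_{11}=n^{0.276+o(1)}$, and w.h.p.\ no node is trimmed. On zero-sum vectors supported in $V_1$, the matrix $\E A'$ acts as $-H_{11}$. Lemmas \ref{lem:norm} and \ref{lem:power} then give $\sigma\ge(H_{11}-C\sqrt{mH_{11}})/e$, so that $\sigma/\sqrt{m\hat p}\ge n^{0.1}$ w.h.p. For $A^{(g)}$ the same ratio is $O(\sqrt{\log n})$. The uncorrected score thus selects $A'$. Putting the degrees on the diagonal of $A'$ does not help, since its quadratic form on those unit vectors is then of order $mH_{11}$.

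\end{document}
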